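# Transferred Discrepancy: A Short Proof of the Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The transferred discrepancy (TD) of Feng, Zhai, He, Wang and Dong compares two representations through the predictions of output heads trained on them. Their main theorem expresses the large-sample limit of TD under linear probing in terms of canonical correlations. In this work, we derive that theorem from a single matrix identity. If $G$ is the joint covariance of the two whitened representations, then TD converges to the quadratic form of $G^2(2I-G)$, and the theorem follows by reading off the largest eigenvalue. The proof uses the strong law of large numbers and the singular value decomposition, and it needs no additional assumption. The same identity gives the known results for single tasks, restricted task sets and CCA. It also gives the limit in the case that the original theorem leaves out, which shows that the hypothesis of that theorem is necessary.

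## 1 Introduction

Learned representations are usually put to work by training a small output head on top of them. Feng et al. [1] built a measure of dissimilarity on this practice: fit one head to each of two representations, and record how much the predictions disagree in the worst case over a set of tasks. For least-squares heads and normalized linear tasks, their main theorem [1, Theorem 2] states that, under a condition stated below, this quantity converges almost surely to

$$\max_j\ 2(1-\sigma_j)(1+\sigma_j)^2,$$

where the $\sigma_j$ are the canonical correlations of the representations. In their proof, the formula appears at the end of a term-by-term expansion and a coordinatewise optimization. This leads to the following question:

> *Can the cubic be seen directly, without expanding the discrepancy?*

We show that it can, once the two representations are stacked into one matrix. The cubic is $t^2(2-t)$, evaluated at the eigenvalues $t=1+\sigma_j$ of the whitened joint covariance $G$. The factor $t^2$ appears because the labels are linear in the features. The factor $2-t$ appears because subtracting one prediction from the other changes the sign of the cross-covariance, which turns $G$ into $2I-G$. The leading $2$ is the squared length of a pair of unit vectors.

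The complete proof is in Appendices A.1 and A.2 and uses no result of [1]. The other appendices contain further consequences.

## 2 Related Work

The definition of TD, the task sets and the maximizing tasks of Theorem 2 are due to [1]. So are Eqn (4) and the statements of Theorem 2, Corollary 1 and Theorem 4. The only earlier proof of Theorem 2 that we know is the one in [1, Appendices A.1 and A.2]. It is also elementary, and it also uses the law of large numbers and the singular value decomposition (SVD). The table shows what becomes of its other steps.

| Step in [1] | Here |
|---|---|
| Expand TD into two squared norms and a cross term, and evaluate the limit of each | One matrix product and the sign change $JGJ=2I-G$ |
| Exchange the limit and the supremum by compactness | Immediate, since the matrix of the form converges |
| Prove $\sigma_j\le1$ by a Schur complement | $1-\sigma_j$ is already listed as an eigenvalue of $G\succeq0$ |
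| Change coordinates and bound each cross term | Take the largest eigenvalue |
| For unequal dimensions, argue that the optimizer avoids the extra coordinates | The extra coordinates contribute the eigenvalue $1$ |

Our linear algebra is classical. The eigenvalues $1\pm\sigma_j$ of $G$ come from the Jordan–Wielandt form of the SVD [2], and Bach and Jordan [3] use them to formulate canonical correlation analysis (CCA). The identity $JGJ=2I-G$ is a Gram-matrix counterpart of the identity $(\Pi-\Pi')^2+(I-\Pi-\Pi')^2=I$ for two projections [4, 5].

Later work also compares representations through linear predictions. GULP [6] does so for ridge regression. Harvey, Lipshutz and Williams [7] write the best-case and worst-case alignment of linear readouts as extreme eigenvalues, and the average alignment as a trace. We use eigenvalues and traces in the same way, but for the different task set of [1]. Our contribution is the identification of the limiting form as $G^2(2I-G)$, the resulting proofs, and Theorem 3.

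## 3 Transferred Discrepancy (TD)

We recall the linear probing setting of [1]. Two feature extractors map a random input to $\mathbf z\in\mathbb R^p$ and $\mathbf z'\in\mathbb R^{p'}$, where $p\le p'$. The pair $(\mathbf z,\mathbf z')$ has mean zero and covariance

$$\begin{bmatrix}A&B\\B^\top&C\end{bmatrix},$$

with $A$ and $C$ invertible. The joint covariance itself may be singular.

The features of $n$ i.i.d. inputs form the columns of $Z\in\mathbb R^{p\times n}$ and $Z'\in\mathbb R^{p'\times n}$, and the rows of both matrices are centered. The sample means tend to zero, so the strong law of large numbers gives

$$\tfrac1nZZ^\top\to A,\qquad \tfrac1nZZ'^\top\to B,\qquad \tfrac1nZ'Z'^\top\to C\qquad\text{almost surely.}\tag{1}$$

We work on this event, with $n$ large enough that $ZZ^\top$ and $Z'Z'^\top$ are invertible.

A task is a centered row vector $Y\in\mathbb R^n$. The two least-squares heads predict $Y\Pi$ and $Y\Pi'$, where

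$$\Pi=Z^\top(ZZ^\top)^{-1}Z,\qquad \Pi'=Z'^\top(Z'Z'^\top)^{-1}Z'$$

are the orthogonal projections onto the row spaces. The discrepancies on a task $Y$ and on a task set $\mathcal S$ are

$$\mathrm{TD}(Z,Z';Y)=\frac1n\|Y(\Pi-\Pi')\|^2,\qquad \mathrm{TD}(Z,Z';\mathcal S)=\max_{Y\in\mathcal S}\mathrm{TD}(Z,Z';Y).\tag{2}$$

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

## 4 Theoretical Properties of the TD Metric

We first state the limits of TD (4.1) and then its relation to CCA (4.2). The proofs follow in the appendix.

### 4.1 Convergence Analysis

**Representative Task Set.** For a row vector $w=(\alpha,\alpha')\in\mathbb R^{p}\times\mathbb R^{p'}$, let

$$Y_w=\alpha A^{-1/2}Z+\alpha'C^{-1/2}Z'.$$

Call $w$ *admissible* if $\|\alpha\|\le1$ and $\|\alpha'\|\le1$. The representative task set is $\mathcal S^*=\{Y_w: w\text{ admissible}\}$. Define

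$$D=A^{-1/2}BC^{-1/2},\qquad G=\begin{bmatrix}I_p&D\\D^\top&I_{p'}\end{bmatrix}.$$

The matrix $G$ is the covariance of $(A^{-1/2}\mathbf z,\,C^{-1/2}\mathbf z')$, so $G\succeq0$.

**Theorem 1.** *Almost surely, and uniformly over $w$ in any bounded set,*

$$\mathrm{TD}(Z,Z';Y_w)\to wMw^\top,\qquad\text{where } M=G^2(2I-G).\tag{3}$$

Since $G(2I-G)=\mathrm{diag}(I_p-DD^\top,\ I_{p'}-D^\top D)$, multiplying once more by $G$ gives

$$wMw^\top=\alpha(I_p-DD^\top)\alpha^\top+\alpha'(I_{p'}-D^\top D)\alpha'^\top+2\alpha(D-DD^\top D)\alpha'^\top.\tag{4}$$

This is the single-task limit of [1, Theorem 1]. The main theorem, stated next, needs only the unexpanded form (3).

**Theorem 2** (Feng et al. [1]). *Let $\sigma_1\ge\dots\ge\sigma_p\ge0$ be the singular values of $D$. Assume either that $p=p'$, or that $p<p'$ and $(1-\sigma_p)(1+\sigma_p)^2\ge1$. Then*

$$\mathrm{TD}(Z,Z';\mathcal S^*)\xrightarrow{a.s.}\max_{1\le j\le p}2(1-\sigma_j)(1+\sigma_j)^2.\tag{5}$$

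**Restricted Task Set.** Fix an SVD of $D$. That is, fix orthonormal bases $u_1,\dots,u_p$ of $\mathbb R^p$ and $v_1,\dots,v_{p'}$ of $\mathbb R^{p'}$, written as row vectors, such that

$$u_jD=\sigma_jv_j,\quad v_jD^\top=\sigma_ju_j\quad(j\le p),\qquad v_kD^\top=0\quad(k>p).\tag{6}$$

For $1\le r\le p$, let $\mathcal S_r$ consist of the tasks $Y_w$ for which $w$ is admissible, $\alpha\in\mathrm{span}(u_1,\dots,u_r)$ and $\alpha'\in\mathrm{span}(v_1,\dots,v_r)$.

**Corollary 1** (Feng et al. [1]). *For all $1\le r\le p\le p'$,*

$$\mathrm{TD}(Z,Z';\mathcal S_r)\xrightarrow{a.s.}\max_{1\le j\le r}2(1-\sigma_j)(1+\sigma_j)^2.$$

**The Remaining Case.** Theorem 2 does not cover strongly correlated representations of different dimensions. For these the limit has another form.

**Theorem 3.** *Assume that $p<p'$ and $(1-\sigma_p)(1+\sigma_p)^2<1$. The latter inequality is equivalent to $\sigma_p>(\sqrt5-1)/2$. Then*

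$$\mathrm{TD}(Z,Z';\mathcal S^*)\xrightarrow{a.s.}3-3\sigma_p^2+\sigma_p^4.$$

*This value exceeds the right side of (5) by $(\sigma_p^2+\sigma_p-1)^2>0$.*

Thus Theorems 2 and 3 give the limit in every case, and (5) holds exactly when the hypothesis of Theorem 2 does.

### 4.2 Connection With CCA

Let $\hat Y_w$, $\hat D$ and $\hat G$ be defined like $Y_w$, $D$ and $G$, with $A,B,C$ replaced by their sample versions in (1). The mean squared sample canonical correlation is $R^2_{CCA}=\|\hat D\|_F^2/p$. Taking the trace of the cubic instead of its largest eigenvalue gives [1, Theorem 3].

**Theorem 4** (Feng et al. [1]). *Let $p=p'$, and let $\alpha$ and $\alpha'$ be independent and uniform on the unit ball of $\mathbb R^p$. Then*

$$\mathbb E_{\alpha,\alpha'}\,\mathrm{TD}(Z,Z';\hat Y_w)=\frac{2p}{p+2}\,(1-R^2_{CCA}).$$

## 5 Conclusion and Future Work

Under linear probing, the limit of TD is the quadratic form of $G^2(2I-G)$. The convergence theorem of Feng et al. computes the largest eigenvalue of this matrix, and their CCA formula computes the trace of its sample version. The argument relies on the tasks and the heads being normalized by the same covariances. For ridge heads the two normalizations differ, and it would be interesting to know whether a comparable closed form exists.

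## A Asymptotic Limits of TD

### A.1 Proof of Theorem 1

Put $X_1=(nA)^{-1/2}Z$ and $X_2=(nC)^{-1/2}Z'$, and define

$$X=\begin{bmatrix}X_1\\X_2\end{bmatrix},\qquad G_n=XX^\top,\qquad J_n=\begin{bmatrix}(X_1X_1^\top)^{-1}&0\\0&-(X_2X_2^\top)^{-1}\end{bmatrix}.$$

Then $Y_w=\sqrt n\,wX$. Since $X_1$ and $X_2$ have the same row spaces as $Z$ and $Z'$, we also have $\Pi-\Pi'=X^\top J_nX$. Hence

$$\mathrm{TD}(Z,Z';Y_w)=\|wG_nJ_nX\|^2=w\,G_nJ_nG_nJ_nG_n\,w^\top.\tag{7}$$

By (1), $G_n\to G$ and $J_n\to J:=\mathrm{diag}(I_p,-I_{p'})$. Conjugation by $J$ changes the sign of the off-diagonal blocks, so $JGJ=2I-G$. The matrix in (7) therefore converges to $G(2I-G)G=M$. This matrix does not depend on $w$, so the convergence is uniform on bounded sets. ∎

### A.2 Proof of Theorem 2

By the uniform convergence in Theorem 1, the limit is the maximum of $wMw^\top$ over admissible $w$. By (6), the following vectors form an orthogonal basis of eigenvectors of $G$, and hence of $M=G^2(2I-G)$.

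| Eigenvector | Eigenvalue of $G$ | Eigenvalue of $M$ |
|---|---|---|
| $(u_j,\pm v_j)$ for $j\le p$ | $1\pm\sigma_j$ | $(1-\sigma_j^2)(1\pm\sigma_j)$ |
| $(0,v_k)$ for $p<k\le p'$ | $1$ | $1$ |

Since $G\succeq0$, we have $\sigma_j\le1$. The largest eigenvalue of $M$ in the first row is therefore attained with the plus sign, and it equals

$$\mu=\max_{j\le p}\,(1-\sigma_j)(1+\sigma_j)^2.$$

By hypothesis, either the second row is empty or $\mu\ge1$. So $\mu$ is the largest eigenvalue of $M$, and every admissible $w$ satisfies

$$wMw^\top\le\mu\|w\|^2\le2\mu.$$

For a maximizing index $j$, the admissible vector $w=(u_j,v_j)$ gives equality. ∎

### A.3 Proof of Corollary 1

The vectors $w$ that define $\mathcal S_r$ are the admissible vectors in the span of $(u_j,\pm v_j)$, $j\le r$. By the table in A.2, the largest eigenvalue of $M$ on this span is $\mu_r=\max_{j\le r}(1-\sigma_j)(1+\sigma_j)^2$. Thus $wMw^\top\le2\mu_r$, with equality at $(u_j,v_j)$ for a maximizing $j\le r$. Theorem 1 now gives the claim. ∎

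### A.4 Proof of Theorem 3

Write $\sigma=\sigma_p$, $s=1-\sigma^2$ and $g(t)=(1-t)(1+t)^2$. Since $g(\sigma)-1=\sigma(s-\sigma)$, the inequality $g(\sigma)<1$ is equivalent to $s<\sigma$, that is, to $\sigma>(\sqrt5-1)/2$.

Let $R=I_p-DD^\top$, so that $0\preceq R\preceq sI_p$. Completing the square in (4) gives, for admissible $w$,

$$wMw^\top=\|\alpha'\|^2+\alpha(R+R^2)\alpha^\top-\|\alpha R-\alpha'D^\top\|^2\le1+s+s^2.$$

For equality, put $c=s/\sigma\in[0,1)$ and take

$$\alpha=u_p,\qquad \alpha'=c\,v_p+\sqrt{1-c^2}\,v_{p+1}.$$

Both are unit vectors, and $\alpha R=s\,u_p=\alpha'D^\top$. By Theorem 1, the limit is $1+s+s^2=3-3\sigma^2+\sigma^4$.

Finally, $g'(t)=(1+t)(1-3t)$ is negative on $[\sigma,1]$. So the right side of (5) equals $2g(\sigma)=2s(1+\sigma)$, and

$$1+s+s^2-2s(1+\sigma)=(\sigma-s)^2=(\sigma^2+\sigma-1)^2>0.\qquad∎$$

## B TD Versus CCA

### B.1 Proof of Theorem 4

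Use the sample covariances in place of $A$ and $C$ in A.1. Then $J_n=J$ and $G_n=\hat G$ exactly, so (7) reads

$$\mathrm{TD}(Z,Z';\hat Y_w)=w\hat Mw^\top,\qquad \hat M=\hat G^2(2I-\hat G).$$

As in (4), the diagonal blocks of $\hat M$ are $I_p-\hat D\hat D^\top$ and $I_p-\hat D^\top\hat D$. Hence $\operatorname{tr}\hat M=2p(1-R^2_{CCA})$.

A uniform point of the unit ball of $\mathbb R^p$ has mean squared norm $\int_0^1t^2\,pt^{p-1}\,dt=p/(p+2)$. By symmetry and independence, $\mathbb E[w^\top w]=I_{2p}/(p+2)$. Therefore

$$\mathbb E[w\hat Mw^\top]=\frac{\operatorname{tr}\hat M}{p+2}=\frac{2p}{p+2}\,(1-R^2_{CCA}).\qquad∎$$
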